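# The Optimal Information-Energy Trade-Off for Detecting 2D Hidden Gauss-Markov Random Fields over Noisy Wireless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to detect a hidden two-dimensional Gauss-Markov random field with a wireless sensor network is studied. The links are subject to Gaussian noise and to path loss with exponent $\delta>2$. The largest Neyman-Pearson exponent $I(E)=\log(1/P_M)$ attainable with total energy $E$ is determined over all protocols, including those with coding, feedback and in-network fusion. It is shown that $I(E)\sim cE^{2/3}$ for $\delta>3$ and $I(E)\sim cE^{2/\delta}$ for $2<\delta<3$, with explicit constants that do not depend on the false-alarm level. At $\delta=3$ the order is $(E\log E)^{2/3}$. Hence the energy efficiency of every protocol tends to zero as the gathered information grows. For $\delta>3$, the $\text{area}^{-1/2}$ decay previously derived for routing without fusion is a fundamental limit. For $\delta<3$, it is overcome by cooperative long-range reception. The growth rates are unchanged when energy is constrained only on average.

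***Index Terms*** – Neyman-Pearson detection, error exponent, GMRF, energy efficiency, scaling laws

## 1. Introduction

Suppose that a large sensor network must decide whether a correlated signal is present, and that it has a fixed amount of energy for radio transmission. How small can the miss probability be made? How large a region is worth covering? How much is gained by combining data on the way to the fusion center? We study these questions for sensors on the lattice $\mathbb Z^2$ and the hypotheses

$$
\mathcal H_0:\ Y_x=W_x\qquad\text{vs.}\qquad \mathcal H_1:\ Y_x=X_x+W_x,\qquad x\in\mathbb Z^2, \tag{1}
$$

where $\{W_x\}$ is white Gaussian noise and $\{X_x\}$ is a stationary Gauss-Markov random field (GMRF).

Sung, Poor and Yu [1] computed the error exponent $\mathcal K$ per sensor for (1). They also showed that, if every measurement is forwarded to the fusion center by minimum hop routing, the information gathered per unit energy decays as $\text{area}^{-1/2}$. Equivalently, energy $E$ buys information of order $E^{2/3}$ [2]. This loss appears to be an artifact of forwarding raw data, since in-network fusion needs only constant energy per sensor for a class of Markov random fields [3].

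Both analyses take the links to be error-free. However, the miss probability is exponentially small in the number of sensors, so even very rare link errors matter. To reach $P_M=e^{-I}$, evidence must come from a distance of order $\sqrt I$. Every contour that it crosses on the way must withstand noise events of probability $e^{-\Theta(I)}$. This suggests that energy of order $I^{3/2}$ is unavoidable, unless long transmissions can protect many contours at once.

### 1.1 Summary of Results

We find the trade-off over all protocols on a Gaussian wireless channel with broadcast, interference and power gain $|z|^{-\delta}$ at offset $z$. For every false-alarm level $\alpha\in(0,1)$, as $E\to\infty$,

$$
I(E)\sim
\begin{cases}
(36\,\mathcal K V_\delta)^{1/3}\,E^{2/3}, & \delta>3,\\[3pt]
(\pi\mathcal K)^{1-2/\delta}\,(2\delta A_\delta E)^{2/\delta}, & 2<\delta<3,
\end{cases} \tag{2}
$$

where

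$$
V_\delta=\frac12\sum_{z,z'\in\mathbb Z^2\setminus\{0\}}\frac{|\det(z,z')|}{|z|^\delta|z'|^\delta},
\qquad
A_\delta=\int_{|y|<1}\frac{1-|y|^{\delta-2}}{|y-(1,0)|^\delta}\,dy .
$$

At $\delta=3$ we obtain the order $(E\log E)^{2/3}$, but not the constant. The converse allows arbitrary interaction. The protocols that attain (2) need no feedback, and only one sensor transmits at a time.

We also show that the three growth rates persist when only the expected energy is constrained. For $\delta>5$, the $E^{2/3}$ law persists even with coherent beamforming. Thus no form of in-network fusion delivers a positive exponent per sensor at bounded energy per sensor.

### 1.2 Related Work

The closest results are the $E^{2/3}$ law without fusion [1, 2] and the linear energy cost with fusion [3], both for error-free links. Error exponents with unreliable links were studied for trees of bounded height in [4]. Superlinear lower bounds for computing parity in noisy planar networks, at constant error probability, were obtained in [5]. Ling and Scarlett [6] gave max-flow bounds on the exponent for sending one bit through a fixed graph of independent channels. We also use cuts and flows. Here, however, the evidence is spread over a correlated field, the medium is shared, the network grows with the exponent, and the allocation of energy is part of the problem.

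Several ideas are borrowed. Giving special protection to an alarm message is standard in distributed testing; see [7]. Summing bounds over many cuts goes back to work on transport capacity [8], and a transition at path loss exponent three occurs in throughput scaling [9]. Our splicing of two runs is in the spirit of the converse for noisy feedback in [10]. The operator $L$ of Section 4.1 is the graph eikonal operator of [11] with $p=1$, and Lemma 5 uses von Neumann's majority restoration [12]. To our knowledge, neither the growth rates over all protocols nor the constants in (2) were known.

## 2. Data and Channel Model

The $W_x$ are i.i.d. $\mathcal N(0,1)$. The signal is independent of them, zero-mean, stationary and Gaussian, with $\mathrm{SNR}=\gamma(0)>0$ and absolutely summable covariance $\gamma$. This includes every stationary conditional autoregression considered in [1]. Let $\hat\gamma(\omega)=\sum_z\gamma(z)e^{-\iota\omega\cdot z}$, where $\iota=\sqrt{-1}$, and put

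$$
\phi(u)=\frac12\Big(\log(1+u)-\frac{u}{1+u}\Big),\qquad
\mathcal K=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\phi(\hat\gamma(\omega))\,d\omega>0 .
$$

For a finite set $S$, let $\Sigma_S$ be the covariance matrix of $X_S$. The Kullback-Leibler divergence of the law of $Y_S$ under $\mathcal H_0$ from its law under $\mathcal H_1$ is $D(S)=\operatorname{tr}\phi(\Sigma_S)$. A *block* is a $b\times b$ square of sensors. We denote its signal covariance by $\Sigma_b$. The 2D Grenander-Szegő theorem gives (cf. [1, Theorem 1])

$$
b^{-2}\operatorname{tr}\phi(\Sigma_b)\to\mathcal K\qquad(b\to\infty). \tag{3}
$$

**Definition 1 (Channel).** Let $g(z)=|z|^{-\delta}$ for $z\ne0$ and $g(0)=0$, with $\delta>2$. In slot $t$, Sensor $i$ sends $U_i(t)\in\mathbb C$ and Sensor $j$ receives

$$
Z_j(t)=\sum_{i}\sqrt{g(i-j)}\,e^{\iota\theta_{ij}(t)}U_i(t)+N_j(t).
$$

The noises are i.i.d. $\mathcal{CN}(0,1)$ and the phases are i.i.d. uniform. They are independent of each other and of the measurements. Sensor $j$ learns the phases $\theta_{\cdot j}(t)$ together with $Z_j(t)$.

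This is the phase-fading case of the model in [13].

**Definition 2 (Protocol).** A protocol uses any finite set of sensors and any finite number of slots. Each $U_i(t)$ is a function of $Y_i$, of common randomness, and of what Sensor $i$ learned in earlier slots. At the end, Sensor $0$, the fusion center, makes the decision. The protocol has *energy* $E$ if there are batteries $e_i\ge0$ with $\sum_ie_i\le E$ such that $\sum_t|U_i(t)|^2\le e_i$ always holds. We denote by $I(E)$ the supremum of $\log(1/P_M)$ over protocols with energy $E$ and false-alarm probability at most $\alpha$.

The designer chooses the batteries, the sensors and the number of slots freely.

Our constructions send only two states, *clear* $(+\sqrt e)$ and *alarm* $(-\sqrt e)$, with one transmitter per slot. A receiver at offset $z$ removes the phase, takes the real part and rescales. Its *normalized output* is $\pm1+N$, where $N$ is centered Gaussian with variance $1/(2\nu)$ and $\nu=g(z)e$ is the link SNR. In particular,

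$$
\Pr\{N>u\}\le e^{-\nu u^2},\qquad u\ge0. \tag{4}
$$

## 3. Performance Measure: Error Exponent over Noisy Links

In this section we bound the exponent from above by cuts and from below by flows. Throughout, $\varepsilon>0$ is small and $\kappa=\mathcal K-3\varepsilon$.

### 3.1 Local Tests

The *head* of a square of sensors is its lower left corner. To *pool* one real number per sensor of a block, each sensor sends $O(\log b)$ bits to the head, each with energy $b^4(2b)^\delta$. The bits encode the number to within $b^{-4}$, or an overflow symbol if its modulus exceeds $b$. This costs $O(b^{\delta+5})$ per sensor. By (4), all bits arrive correctly outside a channel noise event of probability at most $e^{-b^3}$, for large $b$.

**Lemma 1 (Block tests).**

(a) *For a convex body $B$, we have $D(rB\cap\mathbb Z^2)\le(\mathcal K+o(1))\operatorname{area}(rB)$ as $r\to\infty$.*

(b) *There is $c>0$ such that, for large $b$, one pooling enables the head of a block to perform a test with two properties. Under $\mathcal H_0$ it fails with probability at most $e^{-cb^2}$. Under $\mathcal H_1$ the tests of any $k$ disjoint blocks all pass with probability at most $e^{-\kappa kb^2}$.*

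*Proof:* Let $S$ be a union of $k$ disjoint blocks, and let $\Sigma'$ be the block diagonal part of $\Sigma_S$. For one block $B_0$,

$$
\beta_b^2:=b^{-2}\sum_{x\in B_0,\,y\notin B_0}\gamma(x-y)^2\to0 .
$$

Hence the trace norm satisfies $\|\Sigma_S-\Sigma'\|_1\le\sqrt{kb^2}\,\|\Sigma_S-\Sigma'\|_F\le\beta_bkb^2$. By Lidskii's inequality, the trace of a 1-Lipschitz function of a symmetric matrix is 1-Lipschitz in trace norm. This applies to $\phi(u)$ and to $\log(1+u)$ on $u\ge0$.

For (a), cover $rB$ by disjoint blocks. Since $D$ is monotone in the set, the claim follows from (3) on letting $r\to\infty$ and then $b\to\infty$.

For (b), let $M=\Sigma_b(\mathbf I+\Sigma_b)^{-1}$, so that $0\preceq M\preceq\mathbf I$. The test passes if there is no overflow and the pooled vector $\tilde y$ satisfies $\tilde y^TM\tilde y\le\operatorname{tr}M+\varepsilon b^2$. Rounding changes the quadratic form by $O(1/b)$. The claim under $\mathcal H_0$ therefore follows from the Chernoff bound for weighted chi-square sums.

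Under $\mathcal H_1$, let $M_S$ be block diagonal with $k$ copies of $M$. The probability that all $k$ true quadratic forms are at most $\operatorname{tr}M+2\varepsilon b^2$ is bounded by

$$
e^{k(\frac12\operatorname{tr}M+\varepsilon b^2)}\,\mathbb E\,e^{-\frac12Y_S^TM_SY_S}
=e^{k(\frac12\operatorname{tr}M+\varepsilon b^2)}\det\big(\mathbf I+M_S^{1/2}(\mathbf I+\Sigma_S)M_S^{1/2}\big)^{-1/2}.
$$

Replacing $\Sigma_S$ by $\Sigma'$ turns the determinant into $\det(\mathbf I+\Sigma_b)^k$ and changes its logarithm by at most $\beta_bkb^2$. By (3), the bound is at most $e^{-(\mathcal K-2\varepsilon)kb^2}$ for large $b$. Summing over the set of blocks whose pooling is faulty gives $\big(e^{-(\mathcal K-2\varepsilon)b^2}+e^{-b^3}\big)^k\le e^{-\kappa kb^2}$. ∎

### 3.2 Upper Bound by Cuts

For a finite set $S\ni0$ and $j\in S$, put

$$
c_j(S)=\sum_{i\notin S}g(i-j)e_i,\qquad c(S)=\sum_{j\in S}c_j(S).
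$$

A protocol with a large $\alpha$ may gamble on favorable phases. The next lemma shows that it can do so only at a bounded set of receivers, which does not depend on the cut.

**Lemma 2 (Cut bound).** *For every protocol of level $\alpha$ there is a set $J$ of at most $\varepsilon^{-2}(1-\alpha)^{-2}$ sensors such that, for all finite $S\ni0$,*

$$
\log\frac1{P_M}\le D(S)+C\sqrt{|S|}+4(1+2\varepsilon)\,c(S)+\frac4{1-\alpha}\sum_{j\in J\cap S}c_j(S). \tag{5}
$$

*Here $C$ depends only on $\alpha$ and $\varepsilon$.*

*Proof:* Treat unused sensors of $S$ as having empty batteries. Give each participating sensor $i\notin S$ a twin, which runs the same program and sends $U_i'(t)$. The twins' measurements are drawn from the conditional law, under $\mathcal H_1$, of the outside measurements given $Y_S$. The twins hear $S$ and one another, with their own independent phases and noises. We define two laws on the enlarged system.

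- Under $Q$, the original sensors perform a run under $\mathcal H_0$ and do not hear the twins.
- Under $P$, two things change. The vector $Y_S$ has its $\mathcal H_1$ law, and the sensors of $S$ hear the twins in place of the original outside sensors.

Under $P$, the set $S$ and the twins together perform a run under $\mathcal H_1$. Thus the event $\mathcal A$ that the fusion center accepts $\mathcal H_0$ satisfies $Q(\mathcal A)\ge1-\alpha$ and $P(\mathcal A)=P_M$.

Let $\Lambda_S$ be the log-likelihood ratio of $Y_S$, and let

$$
\Delta_j(t)=\sum_{i\notin S}\sqrt{g(i-j)}\,e^{\iota\theta_{ij}(t)}\big(U_i(t)-U_i'(t)\big).
$$

Under $Q$ we have

$$
\log\frac{dQ}{dP}=\Lambda_S+\sum_{t,\,j\in S}|\Delta_j(t)|^2+\sum_{t,\,j\in S}2\operatorname{Re}\big(\overline{\Delta_j(t)}N_j(t)\big). \tag{6}
$$

By Jensen's inequality, $\log(1/P_M)\le\mathbb E_Q[\log(dQ/dP)\mid\mathcal A]-\log(1-\alpha)$. We bound the conditional mean of each term of (6).

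The first term has mean $D(S)$ and variance $\frac12\operatorname{tr}\big(\Sigma_S(\mathbf I+\Sigma_S)^{-1}\big)^2\le|S|/2$. Its conditional mean is therefore at most $D(S)+\sqrt{|S|/(2(1-\alpha))}$.

Let $\mathcal F_{t-1}$ be generated by all measurements, the common randomness, and all phases and noises before slot $t$. Then

$$
v_j(t):=\mathbb E_Q\big[|\Delta_j(t)|^2\mid\mathcal F_{t-1}\big]=\sum_{i\notin S}g(i-j)|U_i(t)-U_i'(t)|^2,
\qquad \sum_tv_j(t)\le4c_j(S).
$$

So the third term of (6) is a martingale with variance at most $8c(S)$. Its conditional mean is at most

$$
\sqrt{8c(S)/(1-\alpha)}\le4\varepsilon c(S)+\frac1{2\varepsilon(1-\alpha)} .
$$

For the second term, define

$$
d_j(t)=Q\big(\mathcal A\mid\mathcal F_{t-1},\theta_{\cdot j}(t)\big)-Q(\mathcal A\mid\mathcal F_{t-1}),\qquad p_j=\sum_t\mathbb E_Q\,d_j(t)^2 .
$$

Phases at different receivers are independent. Hence the $d_j(t)$ are projections of $1_{\mathcal A}$ onto mutually orthogonal subspaces, and $\sum_jp_j\le1$. The twins do not influence the original run under $Q$, so $p_j$ does not depend on $S$.

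Given $\mathcal F_{t-1}$, the variable $\xi_j(t)=|\Delta_j(t)|^2-v_j(t)$ is a centered function of $\theta_{\cdot j}(t)$. Expanding the square shows that its conditional variance is at most $v_j(t)^2$. By Cauchy-Schwarz,

$$
\mathbb E_Q\Big[1_{\mathcal A}\sum_t\xi_j(t)\Big]=\sum_t\mathbb E_Q\big[d_j(t)\xi_j(t)\big]\le4c_j(S)\sqrt{p_j}.
$$

Thus Receiver $j$ contributes at most $4c_j(S)\big(1+\sqrt{p_j}/(1-\alpha)\big)$ to the conditional mean. Taking $J=\{j:\sqrt{p_j}>\varepsilon(1-\alpha)\}$ gives (5). ∎

### 3.3 Lower Bound by Flows

**Definition 3 (Alarm network).** An alarm network is a finite acyclic directed graph with vertex set $\mathcal V$ and a sink. It carries sources $\sigma_v\ge0$ and edge flows $f_e\ge0$. At each vertex other than the sink, the outflow equals the source plus the inflow. Each vertex has a test, which may be trivial. A vertex is *clear* if its test passes and it reads clear on all incoming edges. Otherwise it is in *alarm*. It sends its state on all outgoing edges. The reading on an edge is a function of the state sent and of a noise variable. These noise variables are independent of one another and of the tests.

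**Lemma 3 (Flow bound).** *Suppose that the tests in any $T\subset\mathcal V$ all pass with probability at most $e^{-\sigma(T)}$, where $\sigma(T)=\sum_{v\in T}\sigma_v$. Suppose also that an alarm on edge $e$ is read as clear with probability at most $e^{-f_e}$. Then the sink is clear with probability at most $2^{|\mathcal V|}e^{-\sigma(\mathcal V)}$.*

*Proof:* Fix a set $T$ containing the sink. For $T$ to be exactly the set of clear vertices, all its tests must pass, and the noise on each edge entering $T$ must turn an alarm into clear. By conservation, these edges carry total flow at least $\sigma(\mathcal V\setminus T)$. By independence, the probability is at most $e^{-\sigma(T)-\sigma(\mathcal V\setminus T)}$. Now sum over $T$. ∎

Intuitively, the exponent behaves as a commodity. Each sensor produces $\mathcal K$ nats of it, and these must be shipped to the fusion center. Merging messages saves bits, but it does not reduce the reliability that has to be transported.

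## 4. Ad Hoc Networking: The Optimal Information-Energy Trade-Off

**Theorem 1 (Optimal trade-off).** *For every $\alpha\in(0,1)$, the asymptotic formula (2) holds for $\delta>3$ and for $2<\delta<3$. For $\delta=3$, we have $I(E)=\Theta\big((E\log E)^{2/3}\big)$.*

Sections 4.1–4.4 contain the proof, except for the upper bound at $\delta=3$. That bound is proved independently in Theorem 2.

### 4.1 Transport Cost

For a function $w$ on $\mathbb Z^2$, define

$$
Lw(x)=\sum_yg(x-y)\big(w(x)-w(y)\big)_+ .
$$

One transmission from $x$ supports flow to all receivers at once, and $Lw(x)$ is its total progress as measured by $w$. We look for $w$ with $Lw\approx1$. The quantity $w(x)/4$ will be the energy price of one nat produced at $x$. It takes the place of the hop count in [1].

- For $\delta>3$, let $\mathcal B=\sum_{z\neq 0}g(z)[0,z]$, a Minkowski sum of segments. This is a symmetric convex body with support function $h(p)=\sum_zg(z)(p\cdot z)_+$. The area formula for sums of segments gives $\operatorname{area}(\mathcal B)=V_\delta$. Let $w$ be the norm with unit ball $\mathcal B$, and put $s=1$ and $V=V_\delta$.
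- For $2<\delta<3$, put $s=\delta-2$, $w(x)=|x|^s/A_\delta$ and $V=\pi A_\delta^{2/s}$.

In both cases $\{w\le r\}$ is a dilate of a fixed convex body and has area $Vr^{2/s}$. Also, $|w(x)-w(y)|\le C|x-y|$ on the lattice. In this notation, (2) says that the energy needed for a large exponent $I$ is asymptotic to

$$
\mathcal E(I)=\frac{I}{2(2+s)}\Big(\frac I{\mathcal KV}\Big)^{s/2}. \tag{7}
$$

**Lemma 4.** *In both cases, $Lw(x)\to1$ as $|x|\to\infty$.*

*Proof:* Let $\delta>3$. Every subgradient $p$ of $w$ at $x\ne0$ satisfies $h(p)=1$. If $p$ and $q$ are two of them, so is their midpoint, and hence $h(p+q)=h(p)+h(q)$. Then no lattice vector $z$ gives $p\cdot z$ and $q\cdot z$ strictly opposite signs. Lattice directions are dense, so $p$ and $q$ are positively proportional, and $p=q$.

Thus $w$ is $C^1$ away from the origin, with a gradient that is homogeneous of degree zero. For fixed $z$, it follows that $w(x)-w(x-z)-\nabla w(x)\cdot z\to0$. Since $\sum_z|z|g(z)<\infty$, dominated convergence gives $Lw(x)-h(\nabla w(x))\to0$.

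Let $2<\delta<3$. Then

$$
A_\delta\,Lw(x)=\frac1{|x|^2}\sum_{|y|<|x|}\Big(1-\frac{|y|^s}{|x|^s}\Big)\Big|\frac{x-y}{|x|}\Big|^{-\delta},
$$

which is a Riemann sum for a rotation of the integral $A_\delta$. Since $1-u^s\le1-u$ on $[0,1]$, the terms with $|x-y|\le\tau|x|$ contribute $O(\tau^{3-\delta})$, uniformly in $x$. The remaining terms converge uniformly in the direction of $x$. Let $\tau\to0$. ∎

### 4.2 Converse for $\delta\ne3$

Take any protocol with energy $E$ and level $\alpha$, and put $I=\log(1/P_M)$. Let $S_r=\{x\in\mathbb Z^2:w(x)\le r\}$. By Lemmas 1(a) and 4, there is $r_0$, independent of the protocol, such that

$$
D(S_r)+C\sqrt{|S_r|}\le(1+\varepsilon)\mathcal KVr^{2/s}\quad(r\ge r_0),
\qquad Lw(i)\le1+\varepsilon\quad(w(i)>r_0).
$$

Define $r_*$ by $(1+\varepsilon)\mathcal KVr_*^{2/s}=I$. For a constant $R$ to be chosen, we integrate (5) with $S=S_r$ over

$$
G=[r_0,r_*]\setminus\bigcup_{j\in J}[w(j),w(j)+R].
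$$

First,

$$
\int_G\big(I-(1+\varepsilon)\mathcal KVr^{2/s}\big)\,dr\ge\frac{2}{2+s}\,Ir_*-(r_0+|J|R)\,I .
$$

Second, a pair $(i,j)$ contributes to $c(S_r)$ only when $w(j)\le r<w(i)$. Hence

$$
\int_Gc(S_r)\,dr\le\sum_{i:\,w(i)>r_0}e_i\,Lw(i)\le(1+\varepsilon)E .
$$

Third, if $j\in J$ and $r\in G$, such a pair must have $w(i)-w(j)>R$. The Lipschitz bound then gives $g(i-j)(w(i)-w(j))=O(R^{1-\delta})$. So the last term of (5) integrates to at most $\varepsilon E$, once $R$ is large in terms of $\alpha$, $\varepsilon$ and $\delta$.

Together, these bounds give

$$
\frac2{2+s}\,I\,\big(r_*-O(1)\big)\le4\big(1+O(\varepsilon)\big)E .
$$

Letting $I\to\infty$ and then $\varepsilon\to0$ shows that $E\ge(1-o(1))\,\mathcal E(I)$. ∎

### 4.3 Achievability for $\delta\ge3$

Here and in Section 4.4, the network has radius of order $n\to\infty$. The block side $b$ is of order $n^\chi$, where $\chi=\min(1,\delta-2)/(2\delta+10)$. With this choice, a bounded number of poolings per block costs $O(n^2b^{\delta+5})$ in total, which is negligible in every case. The fusion center accepts $\mathcal H_0$ if and only if the sink of an alarm network is clear.

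*Step 1: a potential.* We need a function $w^+$ with $w^+(0)=0$, $w^+>0$ elsewhere, and $Lw^+(x)\ge1$ for all $x\ne0$.

For $\delta>3$, take $w^+=(1+\varepsilon)w+C_\varepsilon1_{\{x\ne0\}}$. The constant adds $C_\varepsilon g(x)$ to $Lw^+(x)$. By Lemma 4, only finitely many points need this addition.

For $\delta=3$, take $w^+(x)=C\int_0^{|x|}du/\log(2+u)$. If $|z|\le|x|/2$ and $z$ is within angle $\pi/4$ of $x$, then $|x|-|x-z|\ge0.4|z|$. By concavity of the integral,

$$
Lw^+(x)\ge\frac{0.4\,C}{\log(2+|x|)}\sum|z|^{-2},
$$

where the sum is over these $z$. The sum has order $\log|x|$. At the finitely many small $x\neq0$, the term $y=0$ makes $Lw^+(x)$ positive. So a large $C$ suffices.

*Step 2: a relay.* Let $R=b^{1/(2+\delta)}$ and $0<|z|\le R+2$. We carry one state from $z$ to $0$ by an alarm network. Its vertices are $z$ and all $x$ with $w^+(x)<w^+(z)$, and they lie within distance $O(R)$ of the origin. There is an edge $x\to y$ whenever $w^+(y)<w^+(x)$. The only source is $\sigma_z=\mathcal Kb^2$. The test at $z$ passes exactly when the state to be carried is clear.

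In decreasing order of $w^+$, choose $a_x\ge0$ so that the flows $f_{xy}=a_xg(x-y)$ satisfy conservation at $x\neq0$. Then

$$
\sum_xa_x\le\sum_xa_xLw^+(x)=\sum_{x\to y}f_{xy}\big(w^+(x)-w^+(y)\big)=\mathcal Kb^2\,w^+(z). \tag{8}
$$

Vertex $x$ transmits once, with energy $a_x/(2-\varepsilon)^2+C'R^\delta\log^2n$. Here $C'$ is chosen so that every edge has link SNR at least $\log^2n$. A receiver reads clear if its normalized output is at least $1-\varepsilon$.

By (4), an alarm is misread with probability at most $e^{-f_{xy}}$, and clear is misread with probability at most $e^{-\varepsilon^2\log^2n}$. By Lemma 3, the relay turns an alarm into clear with probability at most $2^{O(R^2)}e^{-\mathcal Kb^2}$. By (8), its energy is at most

$$
\frac{\mathcal Kb^2\,w^+(z)}{(2-\varepsilon)^2}+O(b\log^2n).
$$

*Step 3: the network.* Tile the lattice by blocks. Use those whose head $x$ satisfies $w(x)\le n$ if $\delta>3$, or $|x|\le n$ if $\delta=3$. Each head performs the test of Lemma 1(b). It sends the result to the origin through $k=\lceil|x|/R\rceil$ translated relays in series, using slots of its own. The endpoints of the relays are the lattice points nearest to the multiples of $x/k$.

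An alarm is lost along this chain with probability at most $k\,2^{O(R^2)}e^{-\mathcal Kb^2}\le e^{-\kappa b^2}$. We may therefore apply Lemma 3 to the star whose edges are the chains, with source $\kappa b^2$ at each block. For $\delta>3$ it gives

$$
\log(1/P_M)\ge(\kappa V-o(1))\,n^2 .
$$

For $\delta=3$ the same bound holds with $\pi$ in place of $V$. A false alarm requires a failed test or a misread clear. There are polynomially many of these events, each of probability $e^{-\Omega(\log^2n)}$. So the false-alarm probability tends to zero.

For $\delta>3$, the chain from $x$ costs at most $\mathcal Kb^2\big((1+\varepsilon)w(x)+O(k)\big)/(2-\varepsilon)^2$, and $k=o(n)$. Since $\int_{w\le n}w=\frac23Vn^3$, the total energy is at most

$$
(1+O(\varepsilon))\,\frac{\mathcal KVn^3}{6}=(1+O(\varepsilon))\,\mathcal E(\mathcal KVn^2).
$$

Letting $\varepsilon\to0$ matches the converse.

For $\delta=3$, each relay costs $O(b^2R/\log n)$. The total energy is then $O(n^3/\log n)$, which gives $I(E)=\Omega\big((E\log E)^{2/3}\big)$. ∎

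### 4.4 Achievability for $2<\delta<3$

In this regime it pays to transmit over distances comparable to the radius of the network. An individual receiver then has only a bounded link SNR and cannot decide reliably. We let whole blocks listen, and we concentrate their decisions by the following device.

**Lemma 5 (Funnel).** *Let $\ell\ge1$ and $f>0$. One bit can be carried between two sensors at distance at most $\ell$, with error probability at most $e^{-f}$ and energy $O\big((f+\ell^2)\ell^{\delta-2}\big)$.*

*Proof:* Let $q=\lceil\log_2\ell\rceil$ and $f'=f+\log(q+1)$. Let $B_i$ be the square of $4^i$ sensors whose head is the destination. The bit passes from the source to $B_q$, then to $B_{q-1}$, and so on to $B_0$.

In the stage that ends at $B_i$, all distances are at most $3\cdot2^i$. The senders transmit their current estimates in separate slots, sharing equally the energy $16(3\cdot2^i)^\delta(1+f'4^{-i})$. Each receiver takes the sign of the average of its normalized outputs. A receiver that is also a sender uses its own value without noise.

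Suppose that at most a quarter of the senders are wrong. The average then has mean at least $1/2$ in the correct direction. So the receivers err independently, each with probability at most $e^{-4(1+f'4^{-i})}$. More than a quarter of them err with probability at most $2^{4^i}e^{-4^i-f'}\le e^{-f'}$. A union bound over the $q+1$ stages gives the error probability. The energies form geometric sums, since $\delta>2$. ∎

*Step 1: a coarse flow.* For $x\neq0$, put $\tilde g(x,y)=(|x-y|+2)^{-\delta}$ if $|y|\le(1-\rho)|x|$. In all other cases put $\tilde g(x,y)=0$. By the Riemann sum in Lemma 4, we can fix $\rho>0$ and $r_0$ so that

$$
\sum_y\tilde g(x,y)\big(w(x)-w(y)\big)\ge1-\varepsilon\qquad(|x|>r_0). \tag{9}
$$

Let $m$ be a large constant, and place a unit source at each lattice point with $|x|\le m$. In decreasing order of $|x|$, define

$$
T_x=1+\sum_{x'}a_{x'}\tilde g(x',x),\qquad a_x=\frac{T_x}{\sum_y\tilde g(x,y)}\quad(x\ne0).
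$$

Then $a_x\tilde g(x,y)$ is a flow to the origin, with throughput $T_x$ at $x$. Every edge shrinks the radius by the factor $1-\rho$. Hence every path has $O(\log m)$ vertices, and $\sum_xT_x=O(m^2\log m)$. The implied constants do not depend on $m$.

For $0<|x|\le r_0$ we have $a_x\le(r_0+2)^\delta T_x$. For the other points we use (9) and the conservation identity in (8). This gives

$$
\sum_xa_x\le\frac1{1-\varepsilon}\sum_{|x|\le m}w(x)+O(m^2\log m)
\le(1+O(\varepsilon))\frac{2\pi m^\delta}{\delta A_\delta}, \tag{10}
$$

where the last step holds for large $m$ because $\delta>2$.

*Step 2: the alarm network.* Let $n=m\lambda$, where $\lambda=2^kb$. By choosing $k$ and $b$, every large radius can be approximated in this way to within a factor $1+o(1)$. To each $|y|\le m$ we assign the *cell* $\lambda y+[0,\lambda)^2$.

The vertices are the dyadic subsquares of the cells, with sides $b,2b,\dots,\lambda$. Each is hosted by its head. The sink is Cell $0$. Each block has source $\kappa b^2$ and performs the test of Lemma 1(b). There are two kinds of edges.

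- A subsquare of side $\ell<\lambda$ in Cell $y$ is joined to its parent, with flow $\kappa\ell^2T_y$.
- Cell $x$ is joined to each block of Cell $y$, with flow $\kappa b^2a_x\tilde g(x,y)$, whenever this is positive.

The graph is acyclic, and conservation follows from the definition of $T_x$ and $a_x$.

*Step 3: implementing the edges.* Edges of the first kind are funnels, each of energy $O(T_y\ell^\delta)$. Their total energy is

$$
\sum_y\sum_\ell(\lambda/\ell)^2\,O(T_y\ell^\delta)=O(\lambda^\delta m^2\log m). \tag{11}
$$

For large $m$ this is at most $\varepsilon n^\delta$. We now fix $m$.

All edges leaving Cell $x$ are served by a single transmission from its head, with energy $\mathcal K\lambda^\delta a_x/(2-\varepsilon)^2$. Every sensor of Cell $y$ is within distance $\lambda(|x-y|+2)$ of that head. Its link SNR is thus at least

$$
\nu=\frac{\mathcal Ka_x\tilde g(x,y)}{(2-\varepsilon)^2},
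$$

a positive number that does not depend on $n$. Each receiving block pools its normalized outputs. It reads clear if there is no overflow and their average is at least $1-\varepsilon$.

A clear is misread with probability $e^{-\Omega(b^2)}$. An alarm is misread with probability at most

$$
e^{-(2-\varepsilon-b^{-4})^2\nu b^2}+e^{-b^3}\le e^{-\kappa b^2a_x\tilde g(x,y)}
$$

for large $b$, because $\kappa<\mathcal K$. Different edges depend on disjoint sets of channel noises, as Definition 3 requires.

*Step 4: performance.* There are $O(n^2/b^2)=o(n^2)$ vertices, so Lemma 3 gives

$$
\log(1/P_M)\ge(1-O(\varepsilon))\,\pi\mathcal Kn^2 .
$$

The false-alarm probability is at most $n^{O(1)}e^{-\Omega(b^2)}$, which tends to zero. By (10) and (11), the energy is at most

$$
(1+O(\varepsilon))\frac{\pi\mathcal Kn^\delta}{2\delta A_\delta}=(1+O(\varepsilon))\,\mathcal E(\pi\mathcal Kn^2).
$$

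Letting $\varepsilon\to0$ matches the converse. ∎

### 4.5 Average Energy and Beamforming

Without batteries, a protocol could reserve very large transmissions for the rare occasions on which a link error is suspected. The next theorem shows that this does not change the growth rates.

**Theorem 2 (Average energy).** *Replace the battery constraints by $\mathbb E\sum_{i,t}|U_i(t)|^2\le E$ under each hypothesis. For every $\alpha\in(0,1)$, the largest value of $\log(1/P_M)$ is*

$$
\Theta(E^{2/3})\ \ (\delta>3),\qquad\Theta\big((E\log E)^{2/3}\big)\ \ (\delta=3),\qquad\Theta(E^{2/\delta})\ \ (2<\delta<3).
$$

*For $\delta>5$, the order is still $E^{2/3}$ if the phases are arbitrary and known in advance to all sensors. The upper bounds hold for any signal independent of the noise, Gaussian or not, with $\sup_x\mathbb EX_x^2\le\mathrm{SNR}$.*

*Proof:* The protocols of Sections 4.3 and 4.4 work for any phases known to the receivers, and they give the lower bounds.

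For the upper bounds, let $Q$ be the law of two runs, one under $\mathcal H_0$ and one under $\mathcal H_1$. They share the common randomness and are otherwise independent. Denote their transmissions by $U$ and $U'$, and include the signal $X$ of the second run among the variables.

Fix a finite set $S\ni0$. We obtain a law $P$ by making three changes, in which every receiver keeps its own phases.

- The first-run sensors in $S$ measure $X$ plus noise.
- They hear the second-run sensors outside $S$, in place of the first-run sensors outside $S$.
- The second-run sensors outside $S$ hear the first-run sensors in $S$, in place of the second-run sensors in $S$.

Under $P$, these two groups together perform a run under $\mathcal H_1$. Write $i\not\sim j$ if exactly one of $i$ and $j$ lies in $S$. Data processing, applied to the decision of the first-run fusion center, and the chain rule give

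$$
\begin{aligned}
(1-\alpha)\log\frac1{P_M}-\log2&\le D(Q\|P)\\
&\le\frac{\mathrm{SNR}}2|S|+\sum_{t,j}\mathbb E_Q\Big|\sum_{i\not\sim j}\sqrt{g(i-j)}\,e^{\iota\theta_{ij}(t)}\big(U_i(t)-U_i'(t)\big)\Big|^2 .
\end{aligned} \tag{12}
$$

The law $Q$ does not depend on $S$, and $\sum_{i,t}\mathbb E_Q|U_i(t)-U_i'(t)|^2\le4E$.

Now take $S=\{|x|\le r\}$, with $r$ uniform on $[0,n]$ and $n\geq2$. A pair at offset $z$ is separated with probability at most $\min(1,|z|/n)$. With random phases, the cross terms in (12) vanish. Averaging over $r$ yields

$$
(1-\alpha)\log\frac1{P_M}\le Cn^2+4E\,\Gamma(n),\qquad\Gamma(n)=\sum_zg(z)\min\Big(1,\frac{|z|}n\Big).
$$

In the three regimes, $\Gamma(n)$ is $O(1/n)$, $O(n^{-1}\log n)$ and $O(n^{2-\delta})$, respectively. Choose $n=E^{1/3}$, $n=(E\log E)^{1/3}$ and $n=E^{1/\delta}$ accordingly.

For known phases, write the inner sum in (12) as a sum over $z=i-j$. Apply Minkowski's inequality in $L^2$ over $r$, $t$, $j$ and $Q$. The same bound follows, with $\Gamma(n)$ replaced by

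$$
\Big(\sum_z\sqrt{g(z)|z|/n}\Big)^2,
$$

which is $O(1/n)$ when $\delta>5$. ∎

Battery-limited protocols satisfy the average constraint. Theorem 2 therefore supplies the upper bound at $\delta=3$ and completes the proof of Theorem 1.

### 4.6 Energy Efficiency

Following [1], define the energy efficiency as $\eta=\log(1/P_M)/E$.

**Corollary 1 (Infinite area model).** *Consider square networks of growing area and fixed density, with the fusion center in the middle. Every sequence of level-$\alpha$ protocols whose exponent per sensor stays bounded away from zero satisfies*

$$
\eta=
\begin{cases}
O(\text{area}^{-1/2}),&\delta>3,\\
O(\text{area}^{-1/2}\log\text{area}),&\delta=3,\\
O(\text{area}^{-(\delta-2)/2}),&2<\delta<3,
\end{cases}
$$

*under either energy constraint. Each of these orders is attained.*

*Proof:* Put $I=\log(1/P_M)$. By Theorem 2, $I/E$ is $O(I^{-1/2})$, $O(I^{-1/2}\log I)$ and $O(I^{1-\delta/2})$ in the three cases. By assumption, $I=\Omega(\text{area})$. Conversely, the protocols of Sections 4.3 and 4.4 use only sensors within distance $O(n)$ of the origin. They fit in the square when $n$ is a small constant times its side. ∎

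The SNR and the field correlation enter (2) only through $\mathcal K$. Hence the correlation that maximizes $\mathcal K$, studied in [1], also maximizes the leading term of the optimal trade-off.

## 5. Conclusions

We have determined how much detection information a planar wireless network can gather with a given energy when link noise is taken into account. For $\delta>3$, the $E^{2/3}$ law of routing without fusion is optimal in order among all protocols. For $2<\delta<3$, cooperative reception raises the growth to $E^{2/\delta}$. In both regimes we have found the exact constant, and it does not depend on the false-alarm level. In every regime the efficiency tends to zero, because reliability must be transported even when the data are fused. At $\delta=3$, and under an average energy constraint, we have found the order of growth only. The constants in those cases remain open, as does the effect of beamforming for $\delta\le5$.

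## References

[1] Y. Sung, H. V. Poor and H. Yu, "Large deviations analysis for the detection of 2D hidden Gauss-Markov random fields using sensor networks," *Proc. IEEE ICASSP*, 2008. arXiv:0801.3073.

[2] Y. Sung, H. V. Poor and H. Yu, "How much information can one get from a wireless ad hoc sensor network over a correlated random field?" *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[3] A. Anandkumar, J. E. Yukich, L. Tong and A. Swami, "Energy scaling laws for distributed inference in random fusion networks," *IEEE J. Sel. Areas Commun.*, vol. 27, no. 7, 2009.

[4] W. P. Tay, J. N. Tsitsiklis and M. Z. Win, "On the impact of node failures and unreliable communications in dense sensor networks," *IEEE Trans. Signal Process.*, vol. 56, no. 6, 2008.

[5] C. Dutta, Y. Kanoria, D. Manjunath and J. Radhakrishnan, "How hard is computing parity with noisy communications?" arXiv:1502.02290.

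[6] Y. H. Ling and J. Scarlett, "Maxflow-based bounds for low-rate information propagation over noisy networks," arXiv:2304.02226.

[7] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing based on unequal-error protection codes," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] L.-L. Xie and P. R. Kumar, "A network information theory for wireless communication: Scaling laws and optimal operation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] A. Özgür, O. Lévêque and D. N. C. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] Y.-H. Kim, A. Lapidoth and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] J. Calder and M. Ettehad, "Hamilton-Jacobi equations on graphs with applications to semi-supervised learning and data depth," *J. Mach. Learn. Res.*, vol. 23, 2022.

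[12] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, Princeton University Press, 1956.

[13] A. Jain, S. R. Kulkarni and S. Verdú, "Multicasting in large wireless networks: Bounds on the minimum energy per bit," arXiv:0905.3858.
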